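# Rate-Optimal Finite-Sample Inference in Strategic Network Formation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct confidence sets for strategic network formation models that are valid at every sample size from one observed network and that shrink at the best possible rate. Coverage needs only the parametric assumptions of Gao and Li (2026), so density, the form of the externality and equilibrium selection are all unrestricted. Our sets are contained in theirs, at an arbitrarily small cost in level. The construction iterates their bounding-by-$c$ inequalities, replacing fixed thresholds with thresholds that respond to the shocks. In dense networks with $n$ agents, under a rank condition, our sets have diameter $O_P(1/n)$ at stable equilibria. No valid procedure has a better rate, whereas in the common-friends model every Gao–Li set contains a ball of radius of order $n^{-1/2}$. The main tool is a closed-form bound on the critical value that applies at any density and whose two terms are both unimprovable in order.

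## 1 Introduction

Whether two students become friends, or two firms become partners, often depends on who else is linked. Measuring this interdependence is hard. The researcher usually sees one network, does not know how it was selected from the set of equilibria, and cannot assume that its links are weakly dependent.

Gao and Li (2026), henceforth GL, show that finite-sample inference is possible all the same. They study the model
$$Y_{ij}=\mathbf 1\{Z_{ij}'\beta_0+X_{ij}'\gamma_0\ge\varepsilon_{ij}\},$$
in which $X_{ij}$ is a function of the realized network, such as the share of common friends. Their main theorems give confidence sets that are valid for every number of agents $n$ and every equilibrium selection. The theorems leave open how large the sets are. There are $N=\binom n2$ independent shocks, so the natural benchmark is a diameter of order $1/n$.

This paper keeps GL's parametric coverage guarantee and attains that benchmark. It also proves that their sets miss the benchmark by a factor of order at least $\sqrt n$.

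The loss has a simple source. Bounding by $c$ compares all shocks in a cell with one threshold, and it discards the links whose index lies on the wrong side. Common-friend shares vary by about $n^{-1/2}$ within a cell, so smaller changes in the parameter go unnoticed.

Our device is *iterated bounding by $c$*. Initial bounds on the index settle some links as functions of the shocks. The settled links tighten the bounds, which settles more links, and so on. The resulting thresholds are specific to each dyad. They depend only on covariates and shocks, so their distribution can be simulated. The initial bounds come from a list of *windows*, and the data determine which windows are used. Distant equilibria that were not played therefore do not affect the rate.

We obtain four results.

1. **Coverage.** The new set is valid under GL's assumptions and is a subset of theirs (Theorem 1).
2. **A closed-form critical value.** If the iteration contracts in a window and no single link has influence above $a$, the critical value is of order $N^{-1/2}+a$ (Theorem 2). Neither term can be improved. The second can be the width of the sharp identified set (Theorem 5).
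3. **The optimal rate.** In dense networks the diameter is $O_P(1/n)$ at stable equilibria, with no logarithmic factor (Theorem 3). This covers every selection under weak interactions. With finitely many types and almost any intercept, it also covers the extreme equilibria under complementarities of any strength (Proposition 1).
4. **Strict improvement.** No valid set shrinks faster than $1/n$. No choice of cells, weights or level lets GL's sets shrink faster than $n^{-1/2}$ in the common-friends model (Theorem 4).

The rate results concern a parametric shock distribution. We claim no new rate for GL's semiparametric set or at unstable equilibria, although coverage holds in both cases.

### Related Literature

The closest paper is GL. We take from it the model and the plan of dominating an observable statistic by a simulable one. Bounding by $c$ is due to Gao and Wang (2026), and Gao, Li and Xu (2026) use it for identification with fixed effects.

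Li and Henry (2026) give finite-sample Monte Carlo tests for general incomplete models, calibrated by a worst case over the model's predictions. Their power results concern consistency. Kaido and Zhang (2025) and Rosen and Ura (2025) give finite-sample procedures for cross-sectional discrete choice. We know of no earlier finite-sample procedure for the present model with a proved rate of $1/n$.

A second line of work develops asymptotic theory for one large game. Menzel (2016) treats games with a finite-dimensional aggregate state. Menzel (2021) and Leung and Moon (2026) prove central limit theorems for sparse networks under restrictions on selection.

Several of our ingredients are borrowed. The iteration is a localized form of iterated elimination of dominated strategies (Milgrom and Roberts, 1990), which Aradillas-López and Tamer (2008) use for identification. Miyauchi (2016) bounds network moments by simulating the extreme equilibria, and Leung (2020) uses dominant choices to speed up equilibrium computation. Our covariance calculation adapts leave-two-out arguments from the theory of algorithmic stability (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2018). The contraction condition is of the type introduced by Dobrushin (1968), and Lemma 2 resembles the sandwiching of exponential random graphs in Bhamidi, Bresler and Sly (2011). The main new step is a recursion over sets of links that are kept unsettled. It controls all equilibria in a window at once.

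Section 2 states the model and the iterated inequalities. Section 3 constructs the confidence set, Section 4 determines its precision, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Iterated Bounds

### 2.1 Setup and Assumptions

There are $n$ agents with characteristics $Z=(Z_i)_{i\le n}$. The letters $e,f,g$ denote dyads, that is, unordered pairs $ij$. A network is a vector $y\in\{0,1\}^N$. The index of dyad $e$ is
$$\delta_e(y;\theta)=Z_e'\beta+\phi_e(y,Z)'\gamma,$$
where $Z_{ij}$ is a known symmetric function of $(Z_i,Z_j)$ and $\phi_e$ is an arbitrary known function. The parameter $\theta=(\beta,\gamma,\theta_\varepsilon)\in\Theta$ includes any parameter of the shock distribution $F(\cdot;\theta_\varepsilon)$.

**Assumption 1 (Equilibrium).** One draw of $(Y,Z)$ is observed, and almost surely $Y_e=\mathbf 1\{\varepsilon_e\le\delta_e(Y;\theta_0)\}$ for all $e$.

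**Assumption 2 (Shocks).** The $\varepsilon_e$ are i.i.d. with distribution function $F(\cdot;\theta_{\varepsilon,0})$ and are independent of $Z$.

These are the hypotheses of GL's Theorems 3 and 4. A *selection* is any conditional law of $Y$ given $(Z,\varepsilon)$ that satisfies Assumption 1.

Put $p_e(y;\theta)=F(\delta_e(y;\theta);\theta_\varepsilon)$. By the distributional transform, there are i.i.d. uniform variables $U_e$, independent of $Z$, such that $Y$ almost surely solves
$$y_e=\mathbf 1\{U_e\le p_e(y;\theta)\}\quad\text{for all }e\tag{1}$$
at $\theta=\theta_0$.

As in GL, dyads are grouped by their characteristics into finitely many cells. Cell $k$ has $m_k\ge1$ dyads, and $\operatorname{avg}_k$ denotes the average over it. GL test the inequalities
$$\operatorname{avg}_k Y_e\mathbf 1\{\delta_e(Y;\theta)\le c\}\ \le\ F(c;\theta_\varepsilon)\ \le\ 1-\operatorname{avg}_k(1-Y_e)\mathbf 1\{\delta_e(Y;\theta)\ge c\}\tag{2}$$
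for all $k$ and $c$. Their statistic is a nondecreasing function of the violations of (2). Their critical value is an order statistic of the same function applied to $B$ simulated nonnegative arrays.

Write $\widehat{\mathcal C}^{\rm GL}_n(1-\alpha)$ for any set of this kind. GL's Theorem 4 states that, under Assumptions 1 and 2, it contains $\theta_0$ with probability at least $1-\alpha$ given $Z$. By construction it contains every $\theta$ at which (2) is never violated.

### 2.2 The Iterated Bounding-by-$c$ Inequalities

A *bracket* is a pair of networks $y^-\le y^+$, identified with the set of networks between them.

**Definition 1 (Window).** A window at $(\theta,Z)$ is a set $\mathcal W$ of networks together with nonempty closed intervals $I_e(y^-,y^+)\subseteq[0,1]$, one for each dyad and bracket, such that:

- (a) $p_e(y;\theta)\in I_e(y^-,y^+)$ whenever $y\in\mathcal W$ lies in the bracket;
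- (b) enlarging the bracket weakly enlarges each interval.

Every model has the *full window*. It consists of all networks, and $I_e$ is the smallest interval that contains the values of $p_e$ on the bracket.

*Box windows* are available when $p_e$ depends on $y$ through a vector $x_e(y)$ of nondecreasing statistics. Fix a box of values for each $x_e$, and let $\mathcal W$ be the networks whose statistics lie in these boxes. To form $I_e$, clip $x_e(y^-)$ and $x_e(y^+)$ coordinatewise to the box. Then take the smallest closed interval containing the link probabilities on the rectangle between the two clipped vectors.

Given a window and shocks $U$, start from the bracket of all networks and set $I^0_e=I_e(\mathbf 0,\mathbf 1)$. Writing $I_e^t=[\ell_e^t,u_e^t]$, define
$$y_e^{-,t}=\mathbf 1\{U_e\le\ell_e^t\},\qquad y_e^{+,t}=\mathbf 1\{U_e\le u_e^t\},\qquad I_e^{t+1}=I_e(y^{-,t},y^{+,t}).\tag{3}$$

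**Lemma 1 (Iterated Sandwich).** The intervals $I_e^t$ decrease in $t$ and stop changing after at most $N$ rounds. Every solution $y\in\mathcal W$ of (1) satisfies, for all $e$ and $t$,
$$\mathbf 1\{U_e\le\ell_e^t\}-u_e^t\ \le\ y_e-p_e(y;\theta)\ \le\ \mathbf 1\{U_e\le u_e^t\}-\ell_e^t.\tag{4}$$

At $y=Y$, the middle term of (4) is an observable residual. The outer terms involve only $(\theta,Z,U)$. With a box window and the common-friends statistic, one round costs two matrix products. No equilibria are enumerated, and the iteration may be stopped at any round.

## 3 Finite-Sample Inference

### 3.1 The Confidence Set and its Coverage

Our test statistic is the largest average residual,
$$\widehat Q_n(\theta)=\max_k\big|\operatorname{avg}_k\{Y_e-p_e(Y;\theta)\}\big|.$$
Fix a number of rounds $t$ and a finite or countable list of windows $\mathcal W_1,\mathcal W_2,\dots$, which may depend on $(\theta,Z)$. The control statistic of window $h$ is
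$$R_h(\theta)=\max_k\max\Big\{\operatorname{avg}_k\big(\mathbf 1\{U_e\le u_e^t\}-\ell_e^t\big),\ \operatorname{avg}_k\big(u_e^t-\mathbf 1\{U_e\le\ell_e^t\}\big)\Big\}.$$
It is nonnegative, because its two arguments have a nonnegative sum. Its law given $Z$ is known.

Choose positive numbers with $\alpha_0+\sum_{h\ge1}\alpha_h\le\alpha$. Let $q_h(\theta)$ be the $1-\alpha_h$ quantile of $R_h(\theta)$ given $Z$, and define
$$\widehat{\mathcal C}_n=\Big\{\theta\in\widehat{\mathcal C}^{\rm GL}_n(1-\alpha_0):\ \widehat Q_n(\theta)\le q_h(\theta)\text{ for every }h\text{ with }Y\in\mathcal W_h\Big\}.$$

**Theorem 1 (Coverage).** Under Assumptions 1 and 2, for every $n$,
$$\mathbb P(\theta_0\in\widehat{\mathcal C}_n\mid Z)\ge1-\alpha.$$
This remains true if $q_h(\theta)$ is replaced by the $\lceil(1-\alpha_h)(B+1)\rceil$-th smallest of $B$ independent simulated copies of $R_h(\theta)$, taken to be $+\infty$ when that rank exceeds $B$.

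The level $\alpha_0$ can be arbitrarily close to $\alpha$. If $\alpha(B+1)$ is not an integer, GL's sets at $\alpha$ and at $\alpha_0=\lfloor\alpha(B+1)\rfloor/(B+1)<\alpha$ coincide. Our set is then contained in theirs at the same nominal level.

**Remark 1 (Unknown Shock Distribution).** The proof does not use that $\theta_\varepsilon$ is finite-dimensional. Taking $\theta_\varepsilon=F$, using GL's semiparametric set as the first step, and projecting on $(\beta,\gamma)$ gives a valid subset of that set.

### 3.2 A Closed-Form Critical Value

For a set $T$ of dyads, write $y_T=\prod_{f\in T}y_f$. Let $|I|$ be the length of an interval $I$.

**Definition 2 (Contractive Window).** A window is contractive with weights $v_e>0$ and constants $(r,a,\rho)$, where $0\le\rho<1$, if there are numbers $b_{eT}\ge0$, indexed by sets with $1\le|T|\le r$, such that for all brackets and all $e,f$,
$$|I_e(y^-,y^+)|\le\sum_Tb_{eT}\,(y_T^+-y_T^-),\tag{5}$$
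$$\sum_{T\ni f}b_{eT}\le a\,v_e,\tag{6}$$
$$\sum_Tb_{eT}\,\pi_T\le\rho\,v_e,\qquad\text{where }\pi_T=\sum_{f\in T}v_f\prod_{g\in T\setminus\{f\}}u_g^0.\tag{7}$$

With $r=1$, condition (5) is a Lipschitz bound, and it applies to global statistics as well as local ones. Larger $r$ records that a link may matter only when others are present. Condition (6) bounds the influence of one link, and (7) bounds total influence.

**Theorem 2 (Size of the Control Statistic).** Suppose that window $h$ is contractive at $(\theta,Z)$, and let
$$\sigma_k=\sqrt{\frac{\operatorname{avg}_ku_e^0}{m_k}}+\Big(\frac{7ra}{(1-\rho)^2}+\frac{3\rho^t}{\min_ev_e}\Big)\operatorname{avg}_kv_e.$$
Then
$$\mathbb E[R_h(\theta)^2\mid Z]\le2\sum_k\sigma_k^2\qquad\text{and}\qquad q_h(\theta)\le\Big(\frac2{\alpha_h}\sum_k\sigma_k^2\Big)^{1/2}.$$
If (3) is run until it stops changing, the term in $\rho^t$ may be omitted.

The last bound is itself a valid critical value, and using it requires neither simulation nor iteration.

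**Remark 2 (Sparse Networks).** Take logistic shocks and the index $\log(d/n)+Z_{ij}'\beta+\gamma(D_i+D_j)$. Here $D_i$ is the degree of $i$, excluding $ij$, divided by $d$ and capped at a constant. With bounded covariates and parameters, $p_e\le v:=\Lambda d/n$ for a constant $\Lambda$. Each of the $2(n-2)$ adjacent links moves $p_e$ by at most $v|\gamma|/d$. If $2\Lambda|\gamma|<1$, the full window is therefore contractive with $r=1$ and $a=|\gamma|/d$. For cells of size of order $n^2$, the critical value is of order $(nd)^{-1/2}+d^{-1}$ relative to the link probability.

## 4 Precision in Large Networks

### 4.1 The Rate $1/n$

Let $H$ be a fixed simple graph with at least one edge and two nonadjacent roots. A *placement* at $ij$ is an injective map from its vertices to the agents that sends the roots onto $\{i,j\}$. The *subgraph density* $x^H_{ij}(y)$ is the share of placements that send every edge to a link of $y$. Normalized common friends and normalized degree sums are examples.

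**Assumption 3 (Dense Design).**

- (a) The $Z_i$ are i.i.d., and their support $\mathcal Z$ is a compact metric space. The cells come from a fixed finite symmetric partition of $\mathcal Z^2$ into sets of positive probability.
- (b) $\Theta$ is a compact convex subset of a Euclidean space, and $p_{ij}(y;\theta)=G(Z_i,Z_j,x_{ij}(y);\theta)$. Here $x_{ij}=(x_{ij}^s)_s$ is a finite vector of subgraph densities, the $s$-th having $r_s$ edges.
- (c) The function $G$ takes values in $[0,1]$, is symmetric in the two types, and does not depend on $n$. It and its first derivatives in $(x,\theta)$ are jointly continuous.

A *kernel* is a bounded measurable symmetric function $p$ on $\mathcal Z^2$, and we write $p_{ij}=p(Z_i,Z_j)$. Let $x^s[p](z,z')$ be the expected product of $p$ over the edges of the $s$-th graph, when the roots receive types $z,z'$ in random order and the other vertices receive independent types. Let $\dot x^s[p;v]$ be the derivative of $x^s[p+\lambda v]$ at $\lambda=0$.

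**Definition 3 (Steady State).** A steady state is a continuous kernel $p^*$ with $p^*=G(\cdot,x^*;\theta_0)$, where $x^*=x[p^*]$. It is *stable* if some continuous kernel $v>0$ and some $\rho_*<1$ satisfy
$$\sum_s\big|\partial_{x^s}G(\cdot,x^*;\theta_0)\big|\;\dot x^s[p^*;v]\le\rho_*v.\tag{8}$$
It is *identifying* if, for some $\kappa>0$,
$$\max_k|M_k(\theta)-M_k(\theta_0)|\ge\kappa\|\theta-\theta_0\|\quad\text{on }\Theta,$$
where $M_k(\theta)$ is the population mean of $G(\cdot,x^*;\theta)$ in cell $k$.

Under complementarities, (8) is the usual local stability of best-response dynamics. Identification is a rank condition. Suppose that types are finite, each pair of types is a cell, $X_{ij}=x_{ij}(Y)$, and $F$ is known with a positive continuous density. The condition then says that $(Z_{ij},x^*_{ij})$ is not collinear across cells.

We use the following list of box windows, which requires no knowledge of $p^*$. The boxes are the sup-norm balls of a common rational radius around $\tilde x(Z_i,Z_j)$, intersected with the unit cube. The center $\tilde x$ ranges over a countable dense set of continuous symmetric functions with values in the cube. The enumeration and the $\alpha_h$ are fixed. The list may be truncated at any length that tends to infinity, and we take $t/\log n\to\infty$.

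Define
$$A_n(\eta)=\Big\{\max_e\|x_e(Y)-x_e^*\|_\infty\le\eta\Big\},\qquad \operatorname{rad}_n=\sup_{\theta\in\widehat{\mathcal C}_n}\|\theta-\theta_0\|,$$
with $\sup\emptyset=0$. Probabilities involving $\operatorname{rad}_n$ are outer probabilities.

**Theorem 3 (Rate of Contraction).** Suppose Assumptions 1–3 hold, and let $p^*$ be an identifying steady state.

- (i) If $p^*$ is stable, there is $\eta>0$ with the following property. For every $\epsilon>0$ there is $C<\infty$ such that, under every sequence of selections,
$$\limsup_{n\to\infty}\mathbb P\big(A_n(\eta)\text{ and }\operatorname{rad}_n>C/n\big)\le\epsilon.$$
- (ii) Whether or not $p^*$ is stable, if $\mathbb P(A_n(\eta))\to1$ for all $\eta>0$, then $\operatorname{rad}_n\to0$ in probability.

In part (i) the neighborhood has fixed size, and selection inside it may depend on all the shocks. The result applies to each steady state separately, so the selection may also move among finitely many stable ones. The cells can stay fixed even when $Z_i$ is continuous.

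The theorem is stated for exact quantiles. By Hoeffding's inequality, a simulated critical value exceeds the exact $1-\alpha_h/2$ quantile with probability exponentially small in $B$. The theorem therefore also holds for simulated values on a parameter grid of polynomial size when $B/\log n\to\infty$.

**Proposition 1 (Equilibria Covered).** Under Assumptions 1–3, each of the following gives a stable steady state with $\mathbb P(A_n(\eta))\to1$ for all $\eta>0$.

- (a) $\sum_sr_s\sup|\partial_{x^s}G(\cdot;\theta_0)|<1$, and the selection is arbitrary.
- (b) $\mathcal Z$ is finite and $G(z,z',x;\theta_0)=F(b+\psi(z,z',x))$, where $\psi$ is nondecreasing in $x$ and $F$ has a positive continuous density. The intercept $b$ lies outside a Lebesgue null set, and the least equilibrium is selected.

In (b) one may select the greatest equilibrium instead. If the steady state is unique, the selection may be arbitrary.

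**Remark 3 (GL's Simulation Design).** That design has uniform types on an equally spaced grid, logistic shocks and the least equilibrium. Its index is a constant plus $-|z_i-z_j|+16X_{ij}$, where $X_{ij}$ is the share of common friends. Proposition 1(b) applies for almost every intercept.

The rank condition also holds. Otherwise $x^*$ would be affine in $|z-z'|$, so that $p^*=F(c_0+c_1|z-z'|)$ and $x^*(z,z)=\mathbb E\,p^*(z,Z_1)^2$ would not depend on $z$. Comparing the central type with an extreme type forces $c_1=0$. Then $x^*$ is constant, which gives $c_1=-1$, a contradiction.

### 4.2 Lower Bounds

Call a confidence set *valid* if it covers with probability at least $1-\alpha$ at every parameter and under every selection.

**Theorem 4 (Optimality and Strict Improvement).** Suppose Assumptions 1 and 2 hold, and $F$ is known with a positive, continuously differentiable density $F'$.

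(i) Suppose that, for some $J$ and all $s\ge0$,
$$\int\Big(\sqrt{F'(u)}-\sqrt{(1+s)F'((1+s)u)}\Big)^2du\le Js^2,$$
as holds for logistic and normal shocks. Let $\epsilon>0$ and $\theta_1=(1+\epsilon/\sqrt{JN})\theta_0\in\Theta$. Under every selection at $\theta_0$, every valid set contains both $\theta_0$ and $\theta_1$ with probability at least $1-2\alpha-\epsilon$.

(ii) Suppose Assumption 3 holds, $\mathcal Z$ is finite, $X_{ij}=(n-2)^{-1}\sum_{l\ne i,j}Y_{il}Y_{jl}$, and $\gamma_0\ne0$. Let $p^*$ be a stable steady state. There are $\eta,c_0>0$ such that, under every sequence of selections,
$$\mathbb P\Big(A_n(\eta),\text{ and (2) fails for some }k,\ c\text{ and }\theta\text{ with }\|\theta-\theta_0\|\le c_0n^{-1/2}\Big)\to0.$$

By part (i), the rate in Theorem 3 is optimal for each nonzero coefficient of an interior $\theta_0$, under the selection that actually generated the data.

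By part (ii), all of GL's parametric sets contain a ball of radius $c_0n^{-1/2}$. This includes their versions with Berk–Jones weights and constrained thresholds. The order agrees with their simulations, in which the median width for $\gamma$ falls from $48.31$ to $12.63$ as $n$ rises from $100$ to $1{,}600$.

### 4.3 The Cost of Multiplicity

The term of order $a$ in Theorem 2 does not decrease with the number of dyads. We show that no procedure can remove it.

Let $m$ dyads be divided into groups of size $d\ge5$. A group might consist of the potential links of one hub. All other dyads are infeasible and are ignored. Shocks are uniform, and
$$p_e(y;\beta)=\beta+a\sum_{f\ne e\text{ in the group of }e}y_f,\qquad a=\frac1{100d},\qquad\beta\in[0.4,0.5].$$

**Theorem 5 (Both Terms Are Necessary).** In this model there is an absolute constant $c_0>0$ such that, for all $m$ and $d$:

- (i) With one cell, the full window, and (3) run to the end, $\widehat{\mathcal C}_n$ has diameter at most $2\sqrt{2/\alpha_1}\,(m^{-1/2}+8a)$.
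- (ii) If $|\beta-\beta'|\le c_0a$, there are selections at $\beta$ and $\beta'$ under which $Y$ has exactly the same law.
- (iii) For every valid set there are a parameter and a selection at which its diameter is at least $c_0(m^{-1/2}+a)/2$ with probability at least $3/4-2\alpha$.

Part (ii) holds however many groups are observed. The worst-case width of the sharp identified set is thus of order $a$, and the closed-form set attains this order without solving the game.

## 5 Conclusion

Finite-sample validity under arbitrary equilibrium selection is compatible with the parametric rate in the number of dyads. Letting the thresholds in GL's inequalities respond to the shocks improves the rate from $n^{-1/2}$ or slower to the optimal $1/n$ at stable equilibria. This paper leaves open whether the same rate is attainable at unstable equilibria, and what rate is attainable with an unrestricted shock distribution.

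## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$ or on the selection. "With high probability" means with probability tending to one. We use two standard facts.

- *Bounded differences* (McDiarmid, 1989). If a function of independent variables changes by at most $c_i$ when variable $i$ changes, it deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/\sum_ic_i^2)$.
- *Matrix Bernstein* (Tropp, 2012). A symmetric $n\times n$ matrix with entries in $[-1,1]$, independent and centered above the diagonal, has operator norm $O_P(\sqrt{n\log n})$.

### Proof of Lemma 1

Definition 1(b) gives $I^1_e\subseteq I^0_e$. By induction, the intervals and the brackets decrease. Once a bracket repeats, nothing changes again, and a bracket can shrink strictly at most $N$ times.

Let $y\in\mathcal W$ solve (1). Then $p_e(y;\theta)\in I_e^0$ for all $e$. If $p_e(y;\theta)\in I_e^t$ for all $e$, then (1) gives $y^{-,t}\le y\le y^{+,t}$, and Definition 1(a) gives $p_e(y;\theta)\in I_e^{t+1}$. Both inclusions therefore hold for all $t$, and subtracting gives (4). ∎

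### Proof of Theorem 1

Condition on $Z$. By Lemma 1, $\widehat Q_n(\theta_0)\le R_h(\theta_0)$ whenever $Y\in\mathcal W_h$. So $\theta_0\notin\widehat{\mathcal C}_n$ implies that either $\theta_0\notin\widehat{\mathcal C}_n^{\rm GL}(1-\alpha_0)$, or $R_h(\theta_0)>q_h(\theta_0)$ for some $h$. The probabilities of these events sum to at most $\alpha$.

With simulated values, $R_h(\theta_0)$ and its $B$ copies are exchangeable. It exceeds the stated order statistic with probability at most $\alpha_h$ (Dwass, 1957). ∎

### Proof of Theorem 2

Condition on $Z$, and let $\|\cdot\|_2$ be the $L^2$ norm. For a set $S$ of dyads, let $I_e^{S,t}=[\ell_e^{S,t},u_e^{S,t}]$ be the result of (3) when the links in $S$ are kept unsettled. That is, we impose $y_f^{-,t}=0$ and $y_f^{+,t}=1$ for $f\in S$ in every round. Induction on $t$ gives two properties:

- (P1) The intervals $I_e^{S,t}$ are functions of $(U_f)_{f\notin S}$.
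- (P2) If $S\subseteq S'$, then $I_e^t\subseteq I_e^{S,t}\subseteq I_e^{S',t}\subseteq I_e^0$.

Define
$$\omega_{j,t}=\max_{|S|\le j}\ \max_e\ \big\|\,|I_e^{S,t}|\,\big\|_2/v_e.$$

*Step 1: the intervals become short.* Fix $e$ and $S$ with $|S|\le j$. Let $\xi_T=y_T^+-y_T^-\in\{0,1\}$, computed from the round-$t$ bracket for $S$. By (5) and (6),
$$|I_e^{S,t+1}|\le jav_e+\Xi,\qquad\Xi=\sum_{T\cap S=\emptyset}b_{eT}\,\xi_T.$$
If $T\cap S=\emptyset$ and $\xi_T=1$, every link of $T$ is present in $y^+$ and some link of $T$ is absent from $y^-$. By (P2), for every $S'\supseteq S$,
$$\xi_T\le\sum_{f\in T}\mathbf 1\{U_f\in I_f^{S',t}\}\prod_{g\in T\setminus\{f\}}\mathbf 1\{U_g\le u_g^0\}.\tag{9}$$

Write $\omega'=\omega_{j+2r,t}$. For disjoint $T,T'$ that avoid $S$, take $S'=S\cup T\cup T'$ and condition on the shocks outside $S'$. By (P1), the intervals in (9) are then fixed, and the shocks in $T\cup T'$ remain independent and uniform. Integrating these shocks and applying the Cauchy–Schwarz inequality to the interval lengths gives
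$$\mathbb E\,\xi_T\xi_{T'}\le\omega'^2\pi_T\pi_{T'}.$$
The same argument with $S'=S\cup T$ gives $\mathbb E\,\xi_T\le\omega'\pi_T$.

For overlapping sets, use $\xi_T\xi_{T'}\le\xi_T$. By (6), the sum of $b_{eT'}$ over the sets $T'$ that meet a given $T$ is at most $rav_e$. Hence, by (7),
$$\mathbb E\,\Xi^2\le(\rho\omega'v_e)^2+rav_e\cdot\rho\omega'v_e\le v_e^2(\rho\omega'+ra/2)^2.$$
We have proved the recursion
$$\omega_{j,t+1}\le(j+r/2)a+\rho\,\omega_{j+2r,t}.$$
Now $\omega_{j,0}\le1/\min_ev_e$ for all $j$, and $2+2ri+r/2\le\frac52r(i+1)$ for all $i\ge0$. Iterating gives
$$\omega:=\omega_{2,t}\le\frac{5ra}{2(1-\rho)^2}+\frac{\rho^t}{\min_ev_e}.\tag{10}$$

*Step 2: the residuals are nearly uncorrelated.* Drop $t$ from the notation and put
$$V_e=\mathbf 1\{U_e\le u_e^{\{e\}}\}-u_e^{\{e\}}.$$
By (P2),
$$\mathbf 1\{U_e\le u_e\}-\ell_e\le V_e+|I_e^{\{e\}}|.\tag{11}$$
By (P1), $V_e$ has mean zero given all other shocks, and $\mathbb EV_e^2\le u_e^0$.

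Fix $e\ne f$. Define $\widetilde V_e$ and $\widetilde V_f$ in the same way, but with the set $\{e,f\}$ kept unsettled. Then $\widetilde V_e$ has mean zero given the shocks other than $U_e$, and it does not depend on $U_f$. The same holds with $e$ and $f$ exchanged. Therefore
$$\mathbb E\widetilde V_eV_f=\mathbb EV_e\widetilde V_f=\mathbb E\widetilde V_e\widetilde V_f=0,\qquad\text{so}\qquad\mathbb EV_eV_f=\mathbb E(\widetilde V_e-V_e)(\widetilde V_f-V_f).$$
By (P2), $\widetilde V_e-V_e=J_e-d_e$, where
$$0\le J_e\le\mathbf 1\{U_e\in I_e^{\{e,f\}}\},\qquad0\le d_e\le|I_e^{\{e,f\}}|.$$
The product $(J_e-d_e)(J_f-d_f)$ is at most $J_eJ_f+d_ed_f$. Conditioning on the shocks other than $U_e$ and $U_f$ gives
$$\mathbb EV_eV_f\le2\,\mathbb E\,|I_e^{\{e,f\}}|\,|I_f^{\{e,f\}}|\le2\omega^2v_ev_f.$$

*Step 3: averaging.* By (11) and Step 2, the positive part of $\operatorname{avg}_k(\mathbf 1\{U_e\le u_e\}-\ell_e)$ has $L^2$ norm at most
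$$\sqrt{\operatorname{avg}_ku_e^0/m_k}+(1+\sqrt2)\,\omega\operatorname{avg}_kv_e.$$
By (10), this is at most $\sigma_k$.

For the other argument of $R_h$, use
$$u_e-\mathbf 1\{U_e\le\ell_e\}\le|I_e^{\{e\}}|-\big(\mathbf 1\{U_e\le\ell_e^{\{e\}}\}-\ell_e^{\{e\}}\big)$$
and repeat Step 2 with the lower endpoints. Summing squares over cells and over the two arguments gives the moment bound. Markov's inequality gives the quantile bound. For the last claim, let $t\to\infty$ and use Lemma 1. ∎

### Proof of Theorem 3

Let $L$ be a sup-norm Lipschitz constant of $G$ in $x$. For rational $\eta>0$, choose a window $h=h(\eta)$ whose radius is $2\eta$ and whose center is within $\eta$ of $x^*$. On $A_n(\eta)$ we have $Y\in\mathcal W_h$. The boxes lie within $3\eta$ of $x^*$, and $|I_e^0|\le4L\eta$ for every $\theta$. With high probability $m_k\ge n^2/C$ for all $k$, and we work on this event.

*Step 1: separation.* Put $\widehat M_k(\theta)=\operatorname{avg}_kp_e(Y;\theta)$. The gradient $\nabla_\theta G$ is uniformly continuous. The law of large numbers for $U$-statistics therefore gives $\operatorname{avg}_k\nabla_\theta G(\cdot,x^*;\theta)\to\nabla M_k(\theta)$ in probability, uniformly on $\Theta$.

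For small $\eta$, on $A_n(\eta)$ and with high probability, it follows that $\sup_\theta\|\nabla\widehat M_k-\nabla M_k\|\le\kappa/2$ for all $k$. Since $\Theta$ is convex, every $\theta\in\widehat{\mathcal C}_n$ then satisfies
$$\frac\kappa2\|\theta-\theta_0\|\le\max_k|\widehat M_k(\theta)-\widehat M_k(\theta_0)|\le\widehat Q_n(\theta)+\widehat Q_n(\theta_0)\le q_h(\theta)+R_h(\theta_0).\tag{12}$$

*Step 2: a crude bound.* By Lemma 1, $R_h(\theta)$ is at most its value at $t=0$. At that round the thresholds are fixed given $Z$. Chebyshev's inequality gives
$$\sup_\theta q_h(\theta)\le4L\eta+C\alpha_h^{-1/2}/n,\qquad R_h(\theta_0)\le4L\eta+O_P(1/n).$$
By (12), $\operatorname{rad}_n\le16L\eta/\kappa+O_P(1/n)$ on $A_n(\eta)$. This proves (ii).

*Step 3: the window is contractive near $\theta_0$.* This step uses stability but not identification. Put $\rho=(1+\rho_*)/2$ and $L^s=|\partial_{x^s}G(\cdot,x^*;\theta_0)|+\lambda$. By (8) and $\min v>0$, we can fix $\lambda>0$ so small that
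$$\sum_sL^s\big(\dot x^s[p^*+\lambda;v]+\lambda\big)\le\rho v.\tag{13}$$
By uniform continuity, there is $\tau>0$ such that, for $\eta\le\tau$ and $\|\theta-\theta_0\|\le\tau$, we have $|\partial_{x^s}G|\le L^s$ on the boxes and $u_e^0\le p_e^*+\lambda$.

Let $b_{eT}$ be the sum over $s$ of $L_e^s$ times the share of placements of the $s$-th graph at $e$ whose edge set is $T$. Condition (5) follows from the mean value theorem, because clipping does not increase distances. Every edge of each graph has a nonroot endpoint, so a given dyad occurs in a share at most $C/n$ of placements. This gives (6) with $a=C/n$.

The left side of (7) is at most $\sum_sL_e^sW_e^s$, where $W_e^s$ is the average over placements of
$$\sum_{f\in T}v_f\prod_{g\in T\setminus\{f\}}(p_g^*+\lambda).$$
Given the types of the endpoints of $e$, the mean of $W_e^s$ is $\dot x^s[p^*+\lambda;v]_e$. Any other type changes it by at most $C/n$. By bounded differences and a union bound, with high probability all $W_e^s$ are within $\lambda$ of their means. This event depends only on $Z$. On it, (13) gives (7) for all $\|\theta-\theta_0\|\le\tau$.

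Since $n\rho^t\to0$, Theorem 2 yields
$$\sup_{\|\theta-\theta_0\|\le\tau}q_h(\theta)\le C\alpha_h^{-1/2}/n,\qquad R_h(\theta_0)=O_P(1/n).\tag{14}$$

*Step 4: conclusion.* Fix a rational $\eta\le\tau$ that is small enough for Step 1 and satisfies $16L\eta/\kappa<\tau$. By Step 2, on $A_n(\eta)$ and with high probability, $\operatorname{rad}_n\le\tau$. Substituting (14) in (12) proves (i). ∎

### An Auxiliary Lemma

For a kernel $p$ with values in $[0,1]$, let $Y_e^p=\mathbf 1\{U_e\le p_e\}$. Given the types of the endpoints of $e$, the mean of $x_e(Y^p)$ is $x[p]_e$. Each other type, and each shock on a dyad that meets $e$, changes it by at most $C/n$. Each remaining shock changes it by at most $C/n^2$. Bounded differences gives, uniformly in $p$,
$$\mathbb P\Big(\max_e\|x_e(Y^p)-x[p]_e\|_\infty>\lambda\Big)\le Cn^2e^{-n\lambda^2/C}.\tag{15}$$

**Lemma 2 (Trapping).** Let $p^*$ be stable, and put $\rho=(1+\rho_*)/2$. Let $p^\pm$ be $p^*\pm\lambda v$ clipped to $[0,1]$. There are $\lambda_0,\eta_0>0$ such that:

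- (a) For $n^{-2/5}\le\lambda\le\lambda_0$, with probability at least $1-Cn^2\exp(-n^{1/5}/C)$, every $y$ between $Y^{p^-}$ and $Y^{p^+}$ satisfies $|p_e(y;\theta_0)-p_e^*|\le\rho\lambda v_e$ for all $e$.
- (b) With high probability, $A_n(\eta_0)$ implies $|p_e(Y;\theta_0)-p_e^*|\le n^{-2/5}v_e$ for all $e$.

*Proof.* (a) Apply (15) to $p^-$ and $p^+$ with deviation $\epsilon\lambda$. Subgraph densities are nondecreasing in the network and polynomial in the kernel. So every such $y$ satisfies
$$|x_e^s(y)-x_e^{*s}|\le\lambda\,\dot x^s[p^*;v]_e+C\lambda^2+\epsilon\lambda.$$
By the mean value theorem and (8),
$$|p_e(y;\theta_0)-p_e^*|\le\lambda\big(\rho_*v_e+C\epsilon+o(1)\big),$$
where $o(1)\to0$ uniformly as $\lambda\to0$. Choose $\epsilon$ and $\lambda_0$ small.

(b) For small $\eta_0$, the event $A_n(\eta_0)$ implies $|p_e(Y;\theta_0)-p_e^*|\le\lambda_0v_e$ for all $e$. If this bound holds with some $\lambda$ in place of $\lambda_0$, then (1) places $Y$ in the bracket of part (a). Apply (a) successively with $\lambda=\rho^i\lambda_0$ for as long as $\lambda\ge n^{-2/5}$. There are $O(\log n)$ steps, so a union bound finishes the proof. ∎

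### Proof of Proposition 1

Let $\Psi(p)=G(\cdot,x[p];\theta_0)$.

(a) Let $\rho_*<1$ be the sum in the hypothesis. Since $|x^s[p]-x^s[p']|\le r_s\|p-p'\|_\infty$, the map $\Psi$ is a contraction on continuous kernels with values in $[0,1]$. Its fixed point $p^*$ satisfies (8) with $v=1$.

Suppose that $\max_e|p_e(Y;\theta_0)-p^*_e|\le\lambda$ with high probability, as is true for $\lambda=1$. Then $Y$ lies between the networks $Y^p$ for $p=p^*\pm\lambda$, clipped to $[0,1]$. By (15),
$$\max_e|x_e^s(Y)-x_e^{*s}|\le r_s\lambda+o_P(1).$$
So the supposition also holds with $\lambda(1+\rho_*)/2$ in place of $\lambda$. Finitely many repetitions give $A_n(\eta)$ for any fixed $\eta$.

(b) The iterates $p^{(i)}=\Psi^i(0)$ increase to the least steady state $p^*$. Each of its finitely many coordinates is nondecreasing in $b$, so $p^*$ is differentiable at almost every $b$. At such a point put $v=dp^*/db\ge0$. Differentiating the fixed-point equation gives
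$$v=F'(b+\psi(\cdot,x^*))+\sum_s\partial_{x^s}G(\cdot,x^*;\theta_0)\,\dot x^s[p^*;v].$$
The first term is positive and the others are nonnegative. Hence $v>0$, and (8) holds with some $\rho_*<1$.

Let $Y$ be the least equilibrium. For fixed small $\lambda$, Lemma 2(a) shows that with high probability the best response to $Y^{p^+}$ is at most $Y^{p^+}$. Best responses are monotone, so $Y\le Y^{p^+}$. By (15), $x_e(Y)\le x_e^*+C\lambda$ for all $e$ with high probability.

For the lower bound, (1) and (15) give, by induction on $i$, that $p_e(Y;\theta_0)\ge p_e^{(i)}-o_P(1)$ uniformly in $e$. Hence $x_e(Y)\ge x[p^{(i)}]_e-o_P(1)$. Take $i$ large and $\lambda$ small.

The argument for the greatest equilibrium is symmetric. Every equilibrium lies between the two extreme ones, which gives the last claim. ∎

### Proof of Theorem 4

(i) Put $s=\epsilon/\sqrt{JN}$. Applying the given selection to the shocks $\varepsilon/(1+s)$ defines a selection at $\theta_1$, because $\delta_e(y;\theta_1)=(1+s)\delta_e(y;\theta_0)$.

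Squared Hellinger distance is subadditive over products. So the total variation distance between the laws of $\varepsilon$ and $\varepsilon/(1+s)$ is at most $s\sqrt{JN}=\epsilon$. The same bound holds for the two laws of the data. A valid set therefore contains $\theta_1$ with probability at least $1-\alpha-\epsilon$ under $\theta_0$. A union bound gives the claim.

(ii) Inequalities (2) are preserved when cells are merged. It suffices to treat the cell of one pair of types $(z,z')$. Write $\operatorname{avg}$ for the average over ordered pairs $i\ne j$ with $Z_i=z$ and $Z_j=z'$.

Take $\eta$ small enough for Lemma 2(b) and for (14). All statements about $Y$ below are made on $A_n(\eta)$. We condition on $Z$, assuming that each type has at least $n/C$ agents, which holds with high probability.

Put $\delta_e=\delta_e(Y;\theta_0)$, $\bar\delta=\operatorname{avg}\delta_e$ and $\zeta_e=\delta_e-\bar\delta$. Lemma 2(b) gives $\max|\zeta_e|\le Cn^{-2/5}$ with high probability. By (14), $\operatorname{avg}(Y_e-F(\delta_e))=O_P(1/n)$. A second-order Taylor expansion then gives
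$$\operatorname{avg}Y_e=F(\bar\delta)+O_P(n^{-4/5}).\tag{16}$$

*Step 1: decomposition of the index.* Let $P$ be the matrix with entries $p^*(Z_i,Z_j)$, including the diagonal. View networks as matrices with zero diagonal, and put $E=Y^{p^*}-P$ and $\Delta=Y-Y^{p^*}$.

If $\Delta_e\ne0$, then $|U_e-p_e^*|\le Cn^{-2/5}$. By bounded differences, all absolute row sums of $\Delta$ are therefore $O_P(n^{3/5})$, uniformly over rows. So $\|\Delta\|_{\rm op}=O_P(n^{3/5})$ and $\|\Delta\|_F=O_P(n^{4/5})$. By matrix Bernstein, $\Gamma=E\Delta+\Delta E+\Delta^2$ satisfies
$$\|\Gamma\|_F=O_P(n^{7/5}),\qquad\text{and hence}\qquad\operatorname{avg}|\Gamma_{ij}|=o_P(\sqrt n).$$

Expand $Y^2=P^2+(Y-P)P+P(Y-P)+E^2+\Gamma$. On the cell, the first term is constant, the second depends only on $i$, and the third only on $j$. Thus
$$\zeta_{ij}=\mu+\frac{\gamma_0}{n-2}\big(\nu_i+\nu_j'+(E^2)_{ij}+\Gamma_{ij}\big).\tag{17}$$
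Here $\mu$ is bounded. Bounded differences for $EP$ and the row-sum bound for $\Delta$ give $\max|\nu_i|+\max|\nu'_j|=O_P(n^{3/5})$.

*Step 2: the index is centered among formed links.* Since $\operatorname{avg}\zeta_e=0$,
$$\operatorname{avg}Y_e\zeta_e=\operatorname{avg}E_e\zeta_e+\operatorname{avg}\Delta_e\zeta_e.$$
The last term is $O_P(n^{-4/5})$. Insert (17) in the other term and bound the four contributions.

- The term in $\mu$ is $O_P(1/n)$.
- Row and column means of $E$ on the cell have $L^1$ norm $O(n^{-1/2})$. So the terms in $\nu,\nu'$ are $O_P(n^{-9/10})$.
- In $\sum_{i,j,l}E_{ij}E_{il}E_{lj}$, products over distinct triangles are centered and uncorrelated, and there are $O(n^2)$ terms with $l\in\{i,j\}$. So the term in $E^2$ is $O_P(1/n)$.
- The term in $\Gamma$ is $o_P(n^{-1/2})$.

Consequently both $\operatorname{avg}Y_e\zeta_e$ and $\operatorname{avg}(1-Y_e)\zeta_e$ are $o_P(n^{-1/2})$.

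*Step 3: the index is dispersed.* Consider quadruples of distinct agents, with $i,i'$ of type $z$ and $j,j'$ of type $z'$. For a matrix $M$, put $\square M=M_{ij}-M_{ij'}-M_{i'j}+M_{i'j'}$. Let $\chi$ be the product of $Y^{p^*}$ over these four dyads. By (17),
$$\square\zeta=\frac{\gamma_0}{n-2}\big(\square(E^2)+\square\Gamma\big),\qquad\square(E^2)=\sum_l(E_{il}-E_{i'l})(E_{jl}-E_{j'l}).$$
For $l$ outside the quadruple, the summands are independent, centered and bounded. Their variances are bounded away from zero, because $0<p^*<1$. They are also independent of $\chi$. By the central limit theorem,
$$W=\chi\min\{|\square(E^2)|/\sqrt n,\,1\}$$
has mean at least some $c_1>0$ for large $n$.

For two disjoint quadruples, omit all eight agents from both sums. This changes each $W$ by $O(n^{-1/2})$ and makes the two independent. Overlapping pairs of quadruples have share $O(1/n)$. So the average of $W$ over quadruples has variance tending to zero, and it exceeds $c_1/2$ with high probability.

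The average of $\chi|\square\zeta|$ over quadruples is at most $4\operatorname{avg}Y_e^{p^*}|\zeta_e|$. The average of $|\square\Gamma|$ is $o_P(\sqrt n)$. Replacing $Y^{p^*}$ by $Y$ costs $O_P(n^{-4/5})$. Hence $\operatorname{avg}Y_e|\zeta_e|\ge c_2n^{-1/2}$ with high probability, for some $c_2>0$. The same argument applies to $1-Y_e$.

Combining this with Step 2, there is $c_3>0$ such that, with high probability,
$$\operatorname{avg}Y_e(\zeta_e)_+\ge3c_3n^{-1/2},\qquad\operatorname{avg}(1-Y_e)(-\zeta_e)_+\ge3c_3n^{-1/2}.\tag{18}$$

*Step 4: no inequality is violated.* Put $\tau=c_3n^{-1/2}$. By (18) and $|\zeta_e|\le Cn^{-2/5}$, a share at least $n^{-1/10}/C$ of the cell has $Y_e=1$ and $\zeta_e>2\tau$.

The regressors are bounded. So we can choose $c_0$ such that $\|\theta-\theta_0\|\le c_0n^{-1/2}$ implies $|\delta_e(Y;\theta)-\delta_e|\le\tau$ for all $e$. For such $\theta$, let $\Lambda(c)$ be the left side of (2). With high probability, the following hold simultaneously for all these $\theta$ and all $c$.

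- If $c\ge\bar\delta+\tau$, then $\Lambda(c)\le\operatorname{avg}Y_e\le F(c)$, by (16) and the positivity of $F'$.
- If $c$ is below every $\delta_e(Y;\theta)$ in the cell, then $\Lambda(c)=0$.
- Otherwise $\bar\delta-Cn^{-2/5}\le c<\bar\delta+\tau$. The links with $\zeta_e>2\tau$ are then not counted, so
$$\Lambda(c)\le\operatorname{avg}Y_e-n^{-1/10}/C\le F(c)+Cn^{-2/5}-n^{-1/10}/C<F(c).$$

This proves the left inequality in (2). The right one follows in the same way from the second bound in (18), with signs reversed and $1-Y_e$ in place of $Y_e$. ∎

### Proof of Theorem 5

(i) The full window is contractive with $v=1$, $r=1$ and $\rho=1/100$. The average residual is affine in $\beta$ with slope $-1$. Apply Theorem 2 and $7/0.99^2<8$.

(ii) It suffices to treat one group and to select independently across groups. Let $0\le\tau=\beta'-\beta\le a$.

Order the shocks as $U_{(1)}<\dots<U_{(d)}$. An equilibrium with $k$ links must link the $k$ lowest shocks. It exists exactly when $U_{(k)}\le\beta+a(k-1)$ and $U_{(k+1)}>\beta+ak$, where conditions on $U_{(0)}$ and $U_{(d+1)}$ are void. So the size $K_\beta$ of the least equilibrium equals $k$ exactly when
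$$U_{(i)}\le\beta+a(i-1)\text{ for all }i\le k,\qquad U_{(k+1)}>\beta+ak.$$

The probability that $k$ independent uniforms satisfy the first group of conditions is
$$A_k(\beta)=\beta(\beta+ak)^{k-1}.$$
This follows by induction from $A_0=1$ and $A_k(\beta)=k\int_0^\beta A_{k-1}(\beta+a-u)\,du$. Hence $K_\beta$ has the quasi-binomial law (Consul, 1974),
$$P_\beta(k)=\binom dkw_k,\qquad w_k=A_k(\beta)(1-\beta-ak)^{d-k}.$$

*Step 1: the mass that must move.* For $0\le k<d$, put $\varphi_k=\mathbb P(K_\beta\le k<K_{\beta'})$. Write $\langle k\rangle$ for the point mass at $k$. Since $K_\beta\le K_{\beta'}$,
$$P_{\beta'}-P_\beta=\sum_k\varphi_k\big(\langle k+1\rangle-\langle k\rangle\big).\tag{19}$$

Suppose $K_\beta=j\le k<K_{\beta'}$, and put $s=k+1-j$. Then one shock lies in $(\beta+aj,\beta'+aj]$. A further $s-1$ shocks lie in $(\beta+aj,\beta'+ak]$, an interval of length at most $as$. The top $d-k-1$ shocks exceed $\beta+aj$. The probability of this is at most
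$$\binom dj\binom{d-j}s\,A_j(\beta)\,s\tau\,(as)^{s-1}(1-\beta-aj)^{d-k-1}.$$
We bound the factors by
$$\binom dj\binom{d-j}s=\binom d{k+1}\binom{k+1}s\le\binom{d-1}k\frac{d^s}{s!},\qquad A_j(\beta)\le\beta^{-s}A_{k+1}(\beta),$$
$$(1-\beta-aj)^{d-k-1}\le e^{s/49}\,(1-\beta-a(k+1))^{d-k-1}.$$
Since $(ads)^s/s!\le(e/100)^s$ and $\beta\ge0.4$, summing over $s$ gives
$$\varphi_k\le\frac\tau a\binom{d-1}kw_{k+1}\sum_{s\ge1}0.07^s\le\frac\tau a\binom{d-1}kw_{k+1}.\tag{20}$$

*Step 2: the mass that selection can move.* Let $b\in\{\beta,\beta'\}$, $s\in\{2,3\}$ and $0\le j\le d-s$. At parameter $b$, the probability that $K_b=j$ and that there is also an equilibrium of size $j+s$ equals
$$\binom ds\big(a(s-1)\big)^s\binom{d-s}jA_j(b)\big(1-b-a(j+s)\big)^{d-j-s}.\tag{21}$$
The product $\binom dsa^s$ is bounded below by a positive absolute constant.

Suppose $|j-k|\le2$, and compare the last two factors of (21) with $w_{k+1}$. All bases lie in $[0.4,0.6]$, and corresponding bases differ by at most $5a=1/(20d)$. The exponents are at most $d$, and corresponding exponents differ by at most $4$. So (21) is at least $c_1\binom{d-s}jw_{k+1}$ for an absolute constant $c_1\in(0,1)$.

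*Step 3: matching the laws.* If $k\le(d-1)/2$, put $(j_3,j_2)=(k,k+1)$. Otherwise put $(j_3,j_2)=(k-2,k-2)$. Because $d\ge5$, in both cases $0\le j_s\le d-s$, and
$$\langle k+1\rangle-\langle k\rangle=\big(\langle j_3+3\rangle-\langle j_3\rangle\big)-\big(\langle j_2+2\rangle-\langle j_2\rangle\big),\tag{22}$$
$$\binom{d-2}{j_2}\ge\binom{d-3}{j_3}\ge\frac16\binom{d-1}k.$$

Set $c_0=c_1/12$ and suppose $\tau\le c_0a$. By (20), $\varphi_k$ is at most half of (21), both for $(j,s)=(j_3,3)$ and for $(j,s)=(j_2,2)$. Each pair $(j,s)$ arises from at most two values of $k$.

We may therefore randomize as follows. At $\beta$, start from the least equilibrium and, for each $k$, transfer probability $\varphi_k$ from size $j_3$ to the coexisting equilibrium of size $j_3+3$. At $\beta'$, transfer probability $\varphi_k$ from size $j_2$ to size $j_2+2$. By (19) and (22), the number of links has the same law under both selections. Both selections treat the dyads symmetrically, so the laws of $Y$ agree.

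(iii) Censor $U_e-\beta$ to $[0,0.01]$. The least equilibrium is a function of the censored variables, and this function does not involve $\beta$. Each variable has atoms of mass $\beta$ and $0.99-\beta$ at the endpoints and unit density between them. So the squared Hellinger distance between its laws at $\beta$ and $\beta'$ is at most $2(\beta-\beta')^2$.

For $\beta=0.4$ and $\beta'=\beta+c_0m^{-1/2}$, the laws of the least equilibria are thus within $1/4$ in total variation. For $\beta'=\beta+c_0a$, part (ii) gives identical laws. Take the more distant of the two alternatives. As in Theorem 4(i), a valid set contains both $\beta$ and $\beta'$ with probability at least $3/4-2\alpha$. ∎

## References

Aradillas-López, A. and E. Tamer (2008): "The Identification Power of Equilibrium in Simple Games," *Journal of Business & Economic Statistics*, 26.

Bhamidi, S., G. Bresler and A. Sly (2011): "Mixing Time of Exponential Random Graphs," *Annals of Applied Probability*, 21.

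Bousquet, O. and A. Elisseeff (2002): "Stability and Generalization," *Journal of Machine Learning Research*, 2.

Consul, P. C. (1974): "A Simple Urn Model Dependent upon Predetermined Strategy," *Sankhyā B*, 36.

Dobrushin, R. L. (1968): "The Description of a Random Field by Means of Conditional Probabilities and Conditions of Its Regularity," *Theory of Probability and Its Applications*, 13.

Dwass, M. (1957): "Modified Randomization Tests for Nonparametric Hypotheses," *Annals of Mathematical Statistics*, 28.

Feldman, V. and J. Vondrák (2018): "Generalization Bounds for Uniformly Stable Algorithms," *Advances in Neural Information Processing Systems*, 31.

Gao, W. Y. and M. Li (2026): "Single-Network Finite-Sample Inference in Strategic Network Formation Models," arXiv:2607.27505.

Gao, W. Y., M. Li and Z. Xu (2026): "Tractable Identification of Strategic Network Formation Models with Unobserved Heterogeneity," arXiv:2603.08634.

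Gao, W. Y. and R. Wang (2026): "Identification in Nonlinear Dynamic Panel Models under Partial Stationarity," *Journal of Econometrics*, 253.

Kaido, H. and Y. Zhang (2025): "Universal Inference for Incomplete Discrete Choice Models," arXiv:2501.17973.

Leung, M. P. (2020): "Equilibrium Computation in Discrete Network Games," *Quantitative Economics*, 11.

Leung, M. P. and H. R. Moon (2026): "Normal Approximation in Large Network Models," *Review of Economic Studies*, forthcoming.

Li, L. and M. Henry (2026): "Finite-Sample Inference in Partially Identified and Incomplete Models," arXiv:2204.00473, version of November 2026.

McDiarmid, C. (1989): "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge University Press.

Menzel, K. (2016): "Inference for Games with Many Players," *Review of Economic Studies*, 83.

Menzel, K. (2021): "Central Limit Theory for Models of Strategic Network Formation," arXiv:2111.01678.

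Milgrom, P. and J. Roberts (1990): "Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities," *Econometrica*, 58.

Miyauchi, Y. (2016): "Structural Estimation of Pairwise Stable Networks with Nonnegative Externality," *Journal of Econometrics*, 195.

Rosen, A. M. and T. Ura (2025): "Finite Sample Inference for the Maximum Score Estimand," *Review of Economic Studies*, 92.

Tropp, J. A. (2012): "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12.
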